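# Exact Excitation Requirements for Open-Loop FIR Identification with an Adjustable Binary Sensor

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine which bounded deterministic inputs allow a finite impulse response (FIR) system with bounded parameters to be identified through a *binary* sensor whose threshold can be adjusted. The noise may be dependent and nonstationary. Its conditional distribution functions are unknown, except that they cross 1/2 at zero at a uniformly linear rate. For every such input, every sample size and every linear function of the parameter, we find the *minimax error* up to factors depending only on the system order and the crossing rate. It is given by a recursively defined *cubic* norm, which replaces the usual information matrix. A necessary and sufficient condition for consistent identification follows. In terms of the eigenvalues of the information matrix, we obtain an integral test with critical growth $\lambda_{\min}\approx(\log\lambda_{\max})^{1/3}$. In particular, there are inputs with $\lambda_{\min}\to\infty$ for which every method fails, even for independent, non-identically distributed noise arbitrarily close to standard Gaussian noise.

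## I. INTRODUCTION

When the output of a system is only compared with a threshold, identification methods usually rely on a known noise distribution [18]. Csáji and Weyer [5] showed that control over the threshold can replace this knowledge. They estimated a constant consistently by stochastic approximation, for dependent and nonstationary noise of which essentially only the conditional median is known. They noted that FIR systems can be handled by using a *periodic* input.

This paper asks how far the class of inputs can be enlarged. For a deterministic input and unquantized outputs, it is enough that the smallest eigenvalue $\lambda_{\min}$ of the information matrix diverges [12]. One might expect the same here, since for a constant in Gaussian noise an adjustable threshold loses only a constant factor [11]. We show that this is false, and we find the condition that takes its place.

First, we prove a *lower bound* for every bounded deterministic input, every rule for setting the thresholds and every estimator. The noise used in the bound satisfies the assumptions of [5].

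Then, we give an algorithm that attains the bound up to a constant factor, if the parameter is bounded and the noise distribution functions cross 1/2 at a uniformly linear rate. The two results characterize the identifying inputs for this noise class.

Finally, we derive the sharp eigenvalue condition and an explicit example. Let a second-order FIR system be driven by a constant input with added pulses of height $k^{-1/2}(\log k)^{-2/5}$. If the $k$th pulse comes at time $3k$, no method is consistent, although $\lambda_{\min}\to\infty$. If the *same pulses* come at times $3k^2$, a strongly consistent method exists.

## II. PRELIMINARIES

This section describes the model, reviews earlier results and states the main theorem.

### A. Problem Setting

For $t=1,2,\dots$, consider

$$X_t\triangleq\varphi_t^\top\theta^*+N_t,\qquad Y_t\triangleq\mathbb I(X_t\le c_t),\tag{1}$$

where $\theta^*\in\mathbb R^d$ is unknown. For an FIR system with input $(u_t)$, the regressor is $\varphi_t=(u_t,\dots,u_{t-d+1})^\top$. The general bounds below do not need this shift structure. The Euclidean norm is denoted by $|\cdot|$.

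*Assumption 1:* The regressors are deterministic and known, $|\varphi_t|\le1$, and $\theta^*\in\Theta\triangleq\{\theta:|\theta|\le1\}$.

Randomization is provided by standard Cauchy variables $U_t$, from which any other random choice can be generated. Each $U_t$ is independent of $\mathcal F_{t-1}\triangleq\sigma\{U_s,N_s:s<t\}$. A *method* chooses $c_t$ as a measurable function of $Y_1,\dots,Y_{t-1}$ and $U_1,\dots,U_t$, and reports an estimate $\hat\theta_t$ after observing $Y_t$. It may depend on the entire input sequence. Let

$$F_t(x)\triangleq\mathbb P(N_t\le x\mid\mathcal F_{t-1},U_t).$$

*Assumption 2:* For a constant $\kappa\in(0,1/6]$, almost surely,

$$F_t(0)=1/2,\qquad|F_t(x)-1/2|\ge\kappa\min\{|x|,1\}\quad\text{for all }t,x.$$

This is the noise model of [5], with the separation function of that paper taken to be linear near zero. It holds for some $\kappa$ if the conditional medians are zero and the conditional densities have a common positive lower bound on a fixed neighbourhood of zero.

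A method is *weakly* (*strongly*) *consistent* if $\hat\theta_n\to\theta^*$ in probability (almost surely) for all parameters and noises allowed by these assumptions. For $\ell\in\mathbb R^d$, the *minimax error* is

$$\mathcal R_n(\ell)\triangleq\inf_{\text{methods}}\ \sup_{\theta^*,\,(N_t)}\mathbb E\,|\ell^\top(\hat\theta_n-\theta^*)|.$$

### B. Standard Conditions

Let $V_n\triangleq I+\sum_{t\le n}\varphi_t\varphi_t^\top$. For deterministic regressors and martingale difference noise with bounded variances, least squares based on $(X_t)$ is strongly consistent if $\lambda_{\min}(V_n)\to\infty$ [12]. With bounded regressors, this condition also gives weak consistency from binary observations in i.i.d. logistic noise of known scale [6].

Zhang, Zhao and Guo [22] treat binary observations without persistent excitation. They obtain a squared error of order $\log n/\lambda_{\min}(V_n)$, in analogy with the theorem of Lai and Wei [13]. They allow feedback, which we do not, but they require the conditional noise distributions to be known.

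Methods with adjustable thresholds are analyzed in [21] for i.i.d. regressors and in [19] for persistently exciting ones. Guo et al. [8] recently considered essentially the same noise class as ours, with a fixed threshold and i.i.d. inputs, and obtained the error bound $O((\log n/n)^{1/3})$. Their estimator is the maximum score estimator [15], whose cube-root behaviour is classical [10]. The impossibility of regular root-$n$ estimation in that model goes back to [4]. The noise-free version of (1) is studied under the name contextual search [14].

These works do not characterize the identifying inputs for model (1) under Assumption 2.

### C. Cubic Excitation Norms

We define a nondecreasing sequence of norms on $\mathbb R^d$, with dual norms $\|\ell\|_t^*\triangleq\max\{\ell^\top v:\|v\|_t\le1\}$. Let $\|v\|_0\triangleq|v|$ and

$$e_t\triangleq\|\varphi_t\|_{t-1}^*,\qquad\|v\|_t^3\triangleq\|v\|_{t-1}^3+\frac{|\varphi_t^\top v|^3}{e_t}.\tag{2}$$

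Terms with $\varphi_t=0$ are omitted from all sums. For the other terms, $0<e_t\le1$. The norms depend only on the input.

The intuition for (2), which is not used in the proofs, is as follows. The noise can hide the difference between $\theta$ and $\theta+v$ unless the threshold falls within about $|\varphi_t^\top v|$ of the noise-free output. If that output can be predicted only to accuracy $e_t$, this has probability about $|\varphi_t^\top v|/e_t$. When it happens, the information gained is about $|\varphi_t^\top v|^2$. The accumulated information then determines the next prediction accuracy.

**Theorem 1:** *Under Assumptions 1 and 2, there are positive constants $c=c(d)$ and $C=C(d,\kappa)$ such that, for every regressor sequence, every $n$ and every $\ell$,*

$$c\,\|\ell\|_n^*\le\mathcal R_n(\ell)\le C\,\|\ell\|_n^*.\tag{3}$$

*Moreover, a strongly consistent method exists if*

$$\sum_{t=1}^\infty\frac{|\varphi_t^\top v|^3}{e_t}=\infty\qquad\text{for all }v\ne0,\tag{4}$$

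*and no weakly consistent method exists otherwise.*

The proof occupies Sections III and IV. We first collect some properties of the norms.

**Lemma 1:** *Under Assumption 1, for all $n$ and $v$,*

$$\sum_{t\le n}(\|\varphi_t\|_n^*)^3/e_t\le d^3,\tag{5}$$

$$\|v\|_n^2\le v^\top V_nv\le\|v\|_n^2\Big(1+\sum_{t\le n}e_t^2\Big)^{1/3},\tag{6}$$

$$\sum_{t\le n}e_t^2\le14\,d\,4^d\log\lambda_{\max}(V_n).\tag{7}$$

*Proof.* Let $K_n$ be the unit ball of $\|\cdot\|_n$. Choose $x_1,\dots,x_d\in K_n$ with maximal absolute determinant. By Cramer's rule, every point of $K_n$ has coordinates in $[-1,1]$ in this basis. Hence $\|\varphi_t\|_n^*\le\sum_i|\varphi_t^\top x_i|$. Since $\sum_{t\le n}|\varphi_t^\top x_i|^3/e_t\le1$ for each $i$, Minkowski's inequality gives (5).

From $|\varphi_t^\top v|\le e_t\|v\|_{t-1}$ we get

$$\|v\|_t^3\le\|v\|_t\big(\|v\|_{t-1}^2+|\varphi_t^\top v|^2\big),$$

and the first inequality of (6) follows by induction. The second is Hölder's inequality, applied to

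$$|\varphi_t^\top v|^2=\big(|\varphi_t^\top v|^3/e_t\big)^{2/3}(e_t^2)^{1/3}.\tag{8}$$

For (7), we use a volume version of the determinant argument of [13]. Polar coordinates give

$$\operatorname{vol}K_t=\int_{K_{t-1}}\big(\|x\|_{t-1}/\|x\|_t\big)^d\,dx,$$

where the integrand is at most 1. Take $\bar x\in K_{t-1}$ with $\varphi_t^\top\bar x=e_t$. The set $\frac34\bar x+\frac14K_{t-1}$ occupies a fraction $4^{-d}$ of $K_{t-1}$, and $\varphi_t^\top x\ge e_t/2$ on it. There the integrand is at most $(1+e_t^2/8)^{-1/3}\le1-e_t^2/27$. Therefore

$$\operatorname{vol}K_t\le\exp(-4^{-d}e_t^2/27)\operatorname{vol}K_{t-1}.$$

By (6), $\operatorname{vol}K_n\ge\lambda_{\max}(V_n)^{-d/2}\operatorname{vol}K_0$. Taking logarithms proves (7). □

## III. LOWER BOUND

For two given parameters, it is easy to construct noises whose responses differ only at thresholds close to the true output. This device is familiar from active learning [3]. The difficulty here is that the user is steering the threshold towards that very region. We need a single construction that limits what can be learned at all times and in all directions.

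### A. Expanding the Parameter

We will write $\theta^*$ as a random combination of vectors $b_j$. The coefficient of $b_j$ will remain uncertain up to a time $\tau_j$. The next lemma supplies these vectors. Its proof alternates between shrinking a body and reducing the dimension, as is also done in nested convex body chasing [1].

**Lemma 2:** *Let $T$ be a nonempty finite or infinite interval of nonnegative integers. Let $(\|\cdot\|_t)_{t\in T}$ be any nondecreasing sequence of norms on a $d$-dimensional real space. There are countably many vectors $b_j$ and times $\tau_j\in T\cup\{\sup T\}$ such that, for every $t\in T$ and every linear functional $\ell$,*

$$\sum_{j:\tau_j\ge t}\|b_j\|_t\le A_d,\qquad\|\ell\|_t^*\le B_d\sup_{j:\tau_j\ge t}|\ell(b_j)|,$$

*where $A_d=3^{d+1}-3$ and $B_d=(3^d-1)/2$.*

*Proof.* We use induction on $d$. For $d=0$, take the empty family, with the empty supremum equal to zero.

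Let $s_0=\min T$. Let $s_{k+1}$ be the first $t\in T$ such that $\|x\|_t>2\|x\|_{s_k}$ for all $x\neq0$. If there is none, put $s_{k+1}=\infty$ and stop. The blocks $T_k\triangleq T\cap[s_k,s_{k+1})$ partition $T$.

For $t\in T_k$, the sets $\{x:\|x\|_{s_k}=1,\ \|x\|_t\le2\}$ are nonempty, compact and nested. Let $v_k$ be a common point. Choose a functional $\chi_k$ with $\chi_k(v_k)=1$ and $|\chi_k(x)|\le\|x\|_{s_k}$ for all $x$.

Block $k$ contributes the vector $v_k$, with time $\sup T_k$. It also contributes the family given by the induction hypothesis for the space $\ker\chi_k$ and the interval $T_k$.

Fix $t\in T_k$. The vectors of earlier blocks have times less than $t$. Block $k$ adds at most $2+A_{d-1}$ to the sum. For $i\ge1$ we have $\|\cdot\|_t\le2^{1-i}\|\cdot\|_{s_{k+i}}$, so block $k+i$ adds at most $2^{1-i}(2+A_{d-1})$. The total is at most $3(2+A_{d-1})=A_d$.

If $\|x\|_t\le1$, write $x=\chi_k(x)v_k+x'$. Then $|\chi_k(x)|\le1$, $x'\in\ker\chi_k$ and $\|x'\|_t\le3$. Thus

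$$|\ell(x)|\le(1+3B_{d-1})\sup_{j:\tau_j\ge t}|\ell(b_j)|,$$

and $1+3B_{d-1}=B_d$. □

Apply the lemma to the norms (2), with $T=\{0,1,\dots\}$, and divide the vectors by $A_d$. With $\beta\triangleq1/(A_dB_d)$, we obtain, for all $n\ge0$ and $\ell$,

$$\sum_{j:\tau_j\ge n}\|b_j\|_n\le1,\qquad\max_{j:\tau_j\ge n}|\ell^\top b_j|\ge\beta\|\ell\|_n^*.\tag{9}$$

The maximum is attained because the series converges.

Let $\xi=(\xi_j)$ have independent coordinates with density $\mu(s)=\cos^2(\pi s/2)$ on $[-1,1]$, and set

$$\theta^*\triangleq\sum_j\xi_jb_j.\tag{10}$$

By (9) with $n=0$, we have $\theta^*\in\Theta$.

### B. Nearly Gaussian Noise

Fix $\varepsilon\in(0,1/10]$. Define the deterministic numbers

$$a_{tj}\triangleq\varphi_t^\top b_j,\qquad W_{tj}\triangleq\sum_{i:\tau_i\ge\tau_j}|a_{ti}|.$$

For $r>0$, define a truncated output and its error by

$$m_t(r)\triangleq\sum_{j:W_{tj}>\varepsilon r}\xi_ja_{tj},\qquad\eta_t(r)\triangleq m_t(r)-\varphi_t^\top\theta^*.$$

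If any indices are omitted from $m_t(r)$, choose an omitted $j$ with the smallest $\tau_j$. All omitted terms are then counted in $W_{tj}\le\varepsilon r$. Consequently,

$$|\eta_t(r)|\le\varepsilon r.\tag{11}$$

Let $(G_t,R_t)$ be i.i.d. pairs, where $G_t$ is standard normal and, given $G_t$, the variable $R_t$ is uniform on $[|G_t|/2,|G_t|]$. These pairs, $\xi$ and $U=(U_t)$ are mutually independent. The noise is

$$N_t\triangleq G_t+\eta_t(R_t),\qquad\text{so that}\qquad X_t=G_t+m_t(R_t).\tag{12}$$

Thus $X_t$ depends on $\xi_j$ only when $|G_t|<2W_{tj}/\varepsilon$. We write $\Phi$ for the standard normal distribution function and $p_t(c)\triangleq\mathbb P(X_t\le c\mid\xi)$ for a fixed number $c$.

**Lemma 3:** *For every fixed $\xi$, the variables $N_t$ are independent, satisfy Assumption 2, and obey $|N_t-G_t|\le\varepsilon|G_t|$. They have densities $f_t$ with*

$$\tfrac12\Phi'(x/0.9)\le f_t(x)\le2\Phi'(x/1.1),\qquad x\ne0.\tag{13}$$

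*Moreover, $p_t(c)$ is Lipschitz in each $\xi_j$. Its derivative satisfies, with an absolute constant $C_0$,*

$$\frac{(\partial_jp_t(c))^2}{p_t(c)(1-p_t(c))}\le C_0\,a_{tj}^2\;\mathbb I\big(|c-\varphi_t^\top\theta^*|\le3W_{tj}/\varepsilon\big).\tag{14}$$

*Proof.* Independence is clear, and (11) gives $|N_t-G_t|\le\varepsilon|G_t|$. Hence

$$F_t(x)\text{ lies between }\Phi\big(x/(1+\varepsilon)\big)\text{ and }\Phi\big(x/(1-\varepsilon)\big).\tag{15}$$

Assumption 2 follows, since $\Phi$ is concave on $[0,\infty)$ and $\Phi(1/1.1)-1/2>1/6$.

The pair $(G_t,R_t)$ has density

$$\omega(g,r)=2\Phi'(g)|g|^{-1}\,\mathbb I(r\le|g|\le2r),\qquad r>0.$$

So we may take $f_t(x)=\int_0^\infty\omega(x-\eta_t(r),r)\,dr$. Put $g=x-\eta_t(r)$. If the integrand is nonzero, (11) implies

$$(1-\varepsilon)r\le|x|\le(2+\varepsilon)r,\qquad\frac{|x|}{1+\varepsilon}\le|g|\le\frac{|x|}{1-\varepsilon}.\tag{16}$$

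Conversely, the integrand is nonzero whenever $(1+\varepsilon)r\le|x|\le(2-\varepsilon)r$. This gives (13), because

$$2.2\left(\tfrac1{0.9}-\tfrac1{2.1}\right)<2,\qquad1.8\left(\tfrac1{1.1}-\tfrac1{1.9}\right)>\tfrac12.$$

For this version of the density, $f_t(0)=0$.

By (15), $F_t(x)(1-F_t(x))\ge\frac12\Phi(-|x|/0.9)$. Since $1/1.1^2>1/(2\cdot0.9^2)$, the usual Gaussian tail estimate shows that $f_t^2/(F_t(1-F_t))$ is bounded by an absolute constant $C_0$.

Finally,

$$p_t(c)=\int_0^\infty\int_{-\infty}^{c-m_t(r)}\omega(g,r)\,dg\,dr,$$

and $m_t(r)$ is affine in $\xi_j$, with slope $a_{tj}\mathbb I(\varepsilon r<W_{tj})$. By Fubini's theorem, $p_t(c)$ is absolutely continuous in $\xi_j$, and its derivative can be taken as

$$\partial_jp_t(c)=-a_{tj}\int_0^{W_{tj}/\varepsilon}\omega(x-\eta_t(r),r)\,dr,\qquad x=c-\varphi_t^\top\theta^*.$$

The integral is at most $f_t(x)$, which is bounded. By (16), it vanishes if $|x|>3W_{tj}/\varepsilon$. As $p_t(c)=F_t(x)$, this proves (14). □

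### C. Limits of All Methods

The main result of this section says that no statistic can concentrate near $\ell^\top\theta^*$ on a scale smaller than $\|\ell\|_n^*$.

**Theorem 2:** *Let the regressors satisfy Assumption 1, and generate the parameter and the noise by (10) and (12). There is $D=D(d,\varepsilon)$ with the following property. For every method, every $n\ge0$, every real measurable function $H$ of $(U,Y_1,\dots,Y_n)$, every $\ell\ne0$ and every $r\ge0$,*

$$\mathbb P\big(|H-\ell^\top\theta^*|\le r\big)\le\frac{D\,r}{\|\ell\|_n^*}.\tag{17}$$

The proof uses the Fisher information of the prior and the data together, as in the van Trees inequality [7]. The additional observation is that thresholds are themselves statistics. Therefore (17) at earlier times limits the information available at time $n$.

*Proof.* Put $D\triangleq(\pi^2+3C_0/\varepsilon)/\beta^2\ge1$. Fix the method and assume (17) for all times less than $n$. For $n=0$ this assumption is empty. By (9), we can choose $j$ with

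$$\tau_j\ge n,\qquad|\ell^\top b_j|\ge\beta\|\ell\|_n^*.$$

Condition on $U$ and on $(\xi_i)_{i\ne j}$. Each string $y\in\{0,1\}^n$ then determines $c_1,\dots,c_n$ and $H$. Writing $p_t=p_t(c_t)$, the joint density of $(\xi_j,Y_1,\dots,Y_n)$ is

$$L(\xi_j,y)=\mu(\xi_j)\prod_{t\le n}p_t^{y_t}(1-p_t)^{1-y_t}.$$

It is Lipschitz in $\xi_j$ and vanishes at $\pm1$. Hence

$$\max_sL(s,y)\le\frac12\int_{-1}^1|\partial_sL(s,y)|\,ds.$$

For each $y$, the event in (17) confines $\xi_j$ to an interval of length $2r/|\ell^\top b_j|$. Summing over $y$ and removing the conditioning, we obtain

$$\mathbb P\big(|H-\ell^\top\theta^*|\le r\big)\le\frac{r\,\mathbb E|S|}{\beta\|\ell\|_n^*},\tag{18}$$

where

$$S\triangleq\frac{\mu'(\xi_j)}{\mu(\xi_j)}+\sum_{t\le n}\frac{(Y_t-p_t)\,\partial_jp_t}{p_t(1-p_t)}.$$

The first term has second moment $\pi^2$. Given $\xi$ and $U$, the remaining terms are martingale differences. Thus all terms are orthogonal, and (14) gives

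$$\mathbb E S^2\le\pi^2+C_0\sum_{t\le n}a_{tj}^2\,\mathbb P\big(|c_t-\varphi_t^\top\theta^*|\le3W_{tj}/\varepsilon\big).$$

Apply the induction hypothesis at time $t-1$, with $H=c_t$ and $\ell=\varphi_t$. It bounds the last probability by $3DW_{tj}/(\varepsilon e_t)$. By Hölder's inequality and (9),

$$\sum_{t\le n}\frac{a_{tj}^2W_{tj}}{e_t}=\sum_{i:\tau_i\ge\tau_j}\ \sum_{t\le n}\frac{|\varphi_t^\top b_j|^2|\varphi_t^\top b_i|}{e_t}\le\|b_j\|_n^2\sum_{i:\tau_i\ge n}\|b_i\|_n\le1.$$

Consequently,

$$\mathbb ES^2\le\pi^2+3C_0D/\varepsilon\le\beta^2D^2.$$

Substituting $\mathbb E|S|\le\beta D$ into (18) completes the induction. □

**Corollary 1:** *In the setting of Theorem 2, suppose that (4) fails. Then, for every method and almost every $\xi$, the estimates do not converge in probability to $\theta^*$ in the system determined by $\xi$.*

*Proof.* There is a unit vector $v$ with $M\triangleq\sup_n\|v\|_n<\infty$. Then $\|v\|_n^*\ge1/M$ for all $n$. Let $\mathcal A$ be the set of those $\xi$ for which the estimates converge in probability to $\theta^*$. For every $r>0$, Fatou's lemma and (17) give

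$$\mathbb P(\xi\in\mathcal A)\le\liminf_n\mathbb P\big(|v^\top(\hat\theta_n-\theta^*)|\le r\big)\le DMr.$$

Now let $r\to0$. □

### D. Conditionally Gaussian Noise

The noise (12) is independent for fixed $\xi$, but it need not be symmetric. We can exchange independence for conditional symmetry. With $x_t=c_t-\varphi_t^\top\theta^*$, put

$$\sigma_t\triangleq x_t/\Phi^{-1}(F_t(x_t)),$$

and $\sigma_t\triangleq1$ if $x_t=0$. By (15), $\sigma_t\in[1-\varepsilon,1+\varepsilon]$. Replacing $N_t$ by $\sigma_tG_t$ preserves Assumption 2 and the joint law of $\xi$, $U$ and the observations.

Theorem 2 and Corollary 1 therefore also hold for *conditionally Gaussian* noise whose standard deviation is known to within $\varepsilon$. Here $\sigma_t$ depends on the current threshold. For a method without randomization, it is a function of past observations once $\xi$ is fixed. This noise is a martingale difference sequence, so unquantized least squares would be strongly consistent whenever $\lambda_{\min}(V_n)\to\infty$ [12].

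## IV. MATCHING ALGORITHM

### A. Thresholds and Pairwise Tests

The algorithm places the threshold at the predicted output plus a Cauchy dither of scale $e_t$. The heavy tails let it recover from poor predictions. The estimate is selected by a tournament of pairwise tests, following Le Cam and Birgé [2]. The tests are weighted and trimmed comparisons of the scores of [15].

Fix $n$ and put $w_t\triangleq\|\varphi_t\|_n^*$. Note that $w_t\le e_t$ for $t\le n$. For $\theta,\theta'\in\Theta$, let $\Delta_t\triangleq\varphi_t^\top(\theta'-\theta)$. If $|\Delta_t|\ge6w_t$, let $J_t$ be the middle third of the segment joining $\varphi_t^\top\theta$ and $\varphi_t^\top\theta'$. Otherwise let $J_t$ be empty. Define

$$Q_n(\theta,\theta')\triangleq\sum_{t\le n}\Delta_t\,(2Y_t-1)\,\mathbb I(c_t\in J_t).\tag{19}$$

This statistic is antisymmetric, and positive values favour $\theta$.

Let $\Gamma_n$ be a deterministic maximal subset of $\Theta$ whose points are more than 1 apart in $\|\cdot\|_n$. It is finite, and every point of $\Theta$ is within distance 1 of it.

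> **THE DITHERED TOURNAMENT ALGORITHM**
>
> 1. $\hat\theta_0:=0$;
> 2. *For* $n=1,2,\dots$ *do*
> 3. &emsp;Set $c_n:=\varphi_n^\top\hat\theta_{n-1}+e_nU_n$ and observe $Y_n$;
> 4. &emsp;For $\theta\in\Gamma_n$, compute $\operatorname{rad}(\theta):=\max\{\|\theta'-\theta\|_n:\theta'\in\Gamma_n,\ Q_n(\theta,\theta')\le0\}$;
> 5. &emsp;Let $\hat\theta_n$ minimize $\operatorname{rad}$ over $\Gamma_n$, with a fixed rule for ties;
> 6. *End loop*

The algorithm uses neither $\kappa$ nor future inputs. Since $J_t\subset(-1,1)$, projecting the thresholds onto $[-1,1]$ would not change any estimate.

### B. Error Bound

**Theorem 3:** *Under Assumptions 1 and 2, there are positive constants $C_1,c_1$, depending only on $d$ and $\kappa$, such that the algorithm satisfies*

$$\mathbb P\big(\|\hat\theta_n-\theta^*\|_n>z\big)\le C_1\exp(-c_1z)\qquad\text{for all }n\ge0,\ z\ge0.\tag{20}$$

*Proof.* Write $Z_t\triangleq\|\hat\theta_t-\theta^*\|_t$. Fix $n\ge1$ and a point $\theta\in\Gamma_n$ with $\|\theta-\theta^*\|_n\le1$.

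First, we analyze the test of $\theta$ against a fixed $\theta'\in\Gamma_n$. If $c_t\in J_t$, then $c_t-\varphi_t^\top\theta^*$ has the sign of $\Delta_t$. Its absolute value is at least $|\Delta_t|/3-w_t\ge|\Delta_t|/6$. As $|\Delta_t|\le2$, Assumption 2 gives, on this event,

$$\mathbb E[\Delta_t(2Y_t-1)\mid\mathcal F_{t-1},U_t]\ge\kappa\Delta_t^2/3.$$

Hoeffding's lemma [9] states that $\mathbb E\exp(sX)\le\exp(s\,\mathbb EX+s^2b^2/2)$ if $|X|\le b$. Hence, on the same event,

$$\mathbb E\big[\exp\big(-\tfrac\kappa3\Delta_t(2Y_t-1)\big)\mid\mathcal F_{t-1},U_t\big]\le\exp(-\kappa^2\Delta_t^2/18)\le1-\kappa^2\Delta_t^2/36.$$

Let $q_t\triangleq\mathbb P(c_t\in J_t\mid\mathcal F_{t-1})$. Averaging over $U_t$, we get

$$\mathbb E\big[\exp\big(-\tfrac\kappa3\Delta_t(2Y_t-1)\mathbb I(c_t\in J_t)+\tfrac{\kappa^2}{36}q_t\Delta_t^2\big)\mid\mathcal F_{t-1}\big]\le1.$$

The product of these exponentials has expectation at most 1. By Markov's inequality, for every $b>0$,

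$$\mathbb P\Big(Q_n(\theta,\theta')\le0,\ \sum_{t\le n}q_t\Delta_t^2\ge b\Big)\le\exp(-\kappa^2b/36).\tag{21}$$

Next, we control the effect of earlier errors. Fix $z\ge10d$ and define

$$\mathcal B\triangleq\{t\le n:Z_{t-1}>4z\},\qquad\mathcal E\triangleq\Big\{\sum_{t\in\mathcal B}w_t^3/e_t\le1/4\Big\}.$$

The event $\mathcal E$ does not depend on $\theta'$. By (5) and Markov's inequality,

$$\mathbb P(\mathcal E^c)\le4d^3\max_{t<n}\mathbb P(Z_t>4z).\tag{22}$$

Suppose that $y\triangleq\|\theta'-\theta\|_n\ge z$. Call $t\le n$ *good* if $t\notin\mathcal B$ and $|\Delta_t|\ge6w_t$. For good $t$, every point of $J_t$ is within $e_t(y+1+4z)\le6ye_t$ of $\varphi_t^\top\hat\theta_{t-1}$. The Cauchy density then gives

$$q_t\ge\frac{|\Delta_t|/3}{\pi e_t(1+36y^2)}\ge\frac{|\Delta_t|}{360\,e_ty^2}.$$

On $\mathcal E$, we use (2), (5), $|\theta'-\theta|\le2$ and $|\Delta_t|\le yw_t$ to obtain

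$$\sum_{t\text{ good}}|\Delta_t|^3/e_t\ge y^3-8-216d^3-y^3/4\ge y^3/2.$$

Thus $\sum_tq_t\Delta_t^2\ge y/720$ on $\mathcal E$. With $\alpha\triangleq\kappa^2/51840$, inequality (21) yields

$$\mathbb P\big(\mathcal E,\ Q_n(\theta,\theta')\le0\big)\le\exp(-2\alpha y).$$

A comparison of volumes shows that at most $(2s+1)^d$ points of $\Gamma_n$ lie within distance $s$ of $\theta$. Summing over all $\theta'$ with $y\ge z$, we find

$$\mathbb P\big(\mathcal E,\ \operatorname{rad}(\theta)\ge z\big)\le C_2\exp(-\alpha z),\qquad C_2\triangleq\sum_{m\ge0}(2m+3)^d\exp(-\alpha m).\tag{23}$$

If $\operatorname{rad}(\theta)<z$, then also $\operatorname{rad}(\hat\theta_n)<z$. At least one of $Q_n(\theta,\hat\theta_n)$ and $Q_n(\hat\theta_n,\theta)$ is nonpositive. Hence $\|\hat\theta_n-\theta\|_n<z$ and $Z_n\le2z$. From (22) and (23),

$$\mathbb P(Z_n>2z)\le4d^3\max_{t<n}\mathbb P(Z_t>4z)+C_2\exp(-\alpha z).\tag{24}$$

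Finally, choose $z_0\ge10d$ with $8d^3\exp(-\alpha z_0)\le1$. We claim that

$$\mathbb P(Z_n>2z)\le2C_2\exp(-\alpha z)\qquad\text{for all }z\ge z_0.$$

This holds for $n=0$, since $Z_0\le1$. If it holds before time $n$, the first term on the right of (24) is at most $8d^3C_2\exp(-2\alpha z)\le C_2\exp(-\alpha z)$. The claim follows by induction. Enlarging the constant to cover small $z$ proves (20). □

*Proof of Theorem 1.* We may assume $\ell\neq0$. Apply Theorem 2 with $\varepsilon=1/10$, $H=\ell^\top\hat\theta_n$ and $r=\|\ell\|_n^*/(2D)$. The expected error, averaged over $\xi$, is at least $\|\ell\|_n^*/(4D)$. By Lemma 3, each $\xi$ gives an admissible system, so the lower bound in (3) follows. The upper bound follows from (20) and $|\ell^\top(\hat\theta_n-\theta^*)|\le\|\ell\|_n^*Z_n$.

If (4) fails, Corollary 1 excludes weak consistency. Suppose that (4) holds. For every $M$, the compact sets $\{v:|v|=1,\ \|v\|_n\le M\}$ are nested and have empty intersection. Hence $\rho_n\triangleq\min_{|v|=1}\|v\|_n\to\infty$.

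Let $n_k$ be the first $n$ with $\rho_n\ge2^k$. By (20) and the Borel–Cantelli lemma, almost surely $|\hat\theta_{n_k}-\theta^*|\le k2^{-k}$ for all large $k$. Running the algorithm and reporting the most recent $\hat\theta_{n_k}$ is therefore a strongly consistent method. □

## V. EIGENVALUE CONDITIONS AND EXAMPLES

By (6), (7) and (20), under Assumptions 1 and 2 the algorithm satisfies

$$\mathbb E|\hat\theta_n-\theta^*|^2\le C(d,\kappa)\,\frac{(1+\log\lambda_{\max}(V_n))^{1/3}}{\lambda_{\min}(V_n)}.\tag{25}$$

We now find exactly which growth conditions on $\lambda_{\min}$, relative to $\lambda_{\max}$, guarantee identification.

### A. Pulse Inputs

Let $d=2$ and $\varphi_t=(u_t,u_{t-1})^\top$. Let $u_t=1/2$, except that $u_{t_k}=1/2+h_k$ at given times $t_k$, where $0\le h_k\le1/5$. Then $1/\sqrt2\le|\varphi_t|\le1$. Write $\psi\triangleq(1/2,1/2)^\top$.

**Lemma 4:** *If $t_k=3k$, then $\lambda_{\min}(V_n)\ge\frac14\sum_{3k<n}h_k^2$. If also $\sum_k\sqrt k\,h_k^3<\infty$, then (4) fails.*

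*Proof.* The regressors at times $3k-1$, $3k$ and $3k+1$ are $\psi$, $\psi+h_k(1,0)^\top$ and $\psi+h_k(0,1)^\top$. For every $x$,

$$h_k^2|x|^2=(\varphi_{3k}^\top x-\psi^\top x)^2+(\varphi_{3k+1}^\top x-\psi^\top x)^2\le4\sum_{t=3k-1}^{3k+1}(\varphi_t^\top x)^2.$$

Summing over $k$ proves the first claim.

By (6) and $\lambda_{\max}(V_{t-1})\le t$, we have $e_t\ge|\varphi_t|/\sqrt t\ge1/\sqrt{2t}$. For $v=(1,-1)^\top$, the series in (4) is therefore at most $2\sum_k\sqrt{6k+2}\,h_k^3$. □

### B. An Integral Test

**Theorem 4:** *Let $\Lambda:[1,\infty)\to(0,\infty)$ be nondecreasing. Under Assumptions 1 and 2, consider the condition*

$$\lambda_{\max}(V_n)\to\infty,\qquad\lambda_{\min}(V_n)\ge\Lambda\big(\log\lambda_{\max}(V_n)\big)\ \text{ for all large }n.\tag{26}$$

*If*

$$\int_1^\infty\big(\Lambda(x)/x\big)^{3/2}\,dx=\infty,\tag{27}$$

*then (26) guarantees a strongly consistent method, in every dimension. If the integral is finite, there is an input to a second-order FIR system that satisfies (26) and admits no weakly consistent method.*

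For instance, if $\Lambda(x)=x^{1/3}(\log x)^{-p}$ for large $x$, then (26) suffices exactly when $p\le2/3$.

*Proof.* Put $g_i\triangleq2^{-i/3}\Lambda(2^i)$. By monotonicity of $\Lambda$, the integral is finite if and only if $\sum_ig_i^{3/2}<\infty$.

Suppose that (26) holds but the series in (4) converges for a unit vector $v$. For $i\ge0$, let $\nu_i$ be the first $n$ with $\log\lambda_{\max}(V_n)\ge2^i$, and put $\nu_{-1}=0$. This logarithm increases by at most $\log2$ per step, so at time $\nu_i$ it is at most $2^{i+1}$. The numbers

$$\delta_k\triangleq\sum_{\nu_{k-1}<t\le\nu_k}|\varphi_t^\top v|^3/e_t$$

are summable. Apply Hölder's inequality to (8) on each block, and use (7). For large $i$, with $C_3$ depending only on $d$,

$$\Lambda(2^i)\le v^\top V_{\nu_i}v\le1+C_3\sum_{k=0}^i\delta_k^{2/3}2^{k/3}.$$

Thus

$$g_i\le2^{-i/3}+C_3\sum_{k=0}^i\delta_k^{2/3}\,2^{-(i-k)/3}.$$

The last sum is the convolution of a sequence in $\ell^{3/2}$ with a summable sequence. Hence $\sum_ig_i^{3/2}<\infty$. So (26) and (27) together imply (4), and Theorem 1 applies.

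Conversely, suppose that the integral is finite. Take pulses at times $3k$, with

$$h_k^2=\frac{8\Lambda(4\log k)}{k\log k}$$

for large $k$. Grouping the indices by $2^i\le\log k<2^{i+1}$ bounds $\sum_k\sqrt k\,h_k^3$ by a constant multiple of $\sum_ig_{i+3}^{3/2}<\infty$. In particular, $h_k\to0$. We set the first few heights to zero so that all are at most $1/5$. By Lemma 4, condition (4) fails, and no method is weakly consistent.

The same lemma gives

$$\lambda_{\min}(V_n)\ge2\Lambda(2\log n)\sum_{\sqrt n\le k<n/3}\frac1{k\log k}=\big(2\log2+o(1)\big)\Lambda(2\log n).$$

Since $2\log2>1$ and $n/4\le\lambda_{\max}(V_n)\le n+1$, condition (26) holds. □

Taking $\Lambda(x)=x^s$ with $0<s<1/3$ shows that no method satisfies (25) for all inputs with an exponent smaller than $1/3$, already for $d=2$.

### C. The Timing of the Input Matters

**Corollary 2:** *Let $\gamma\ge0$. Take $h_k=k^{-1/2}(\log k)^{-\gamma}$ for $k\ge25$, and $h_k=0$ otherwise. Under Assumptions 1 and 2, the pulse input admits a consistent method*

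- *if and only if $\gamma\le1/3$, when $t_k=3k$;*
- *if and only if $\gamma\le1/2$, when $t_k=3k^2$.*

*Proof.* Let $t_k=3k$. If $\gamma>1/3$, then $\sum_k\sqrt k\,h_k^3<\infty$, and (4) fails by Lemma 4. If $\gamma\le1/3$, that lemma gives (26) with $\Lambda(x)$ a positive multiple of $x^{1/3}$, and Theorem 4 applies.

Let $t_k=3k^2$. The regressor $\psi$ occurs infinitely often and $e_t\le1$. So the series in (4) diverges unless $\psi^\top v=0$, and it remains to consider $v=(1,-1)^\top$.

If $\gamma>1/2$, then $v^\top V_nv\le2+2\sum_kh_k^2<\infty$, and (4) fails by (6).

Suppose that $\gamma\le1/2$. At least $k^2$ regressors before time $t_k$ equal $\psi$. Hence $\|\psi\|_{t_k-1}^*\le k^{-2/3}\le h_k$ for large $k$. It follows that $e_{t_k}\le2h_k$, so the term of (4) at time $t_k$ is at least $h_k^2/2$. These terms have an infinite sum. □

For $1/3<\gamma\le1/2$, Lemma 4 shows that $\lambda_{\min}(V_n)\to\infty$ under the first schedule, yet only the second schedule identifies the system. The longer pauses let the user locate the baseline output to within the height of the next pulse.

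## VI. CONCLUDING REMARKS

We have found how far identification with an adjustable binary sensor and unknown median-zero noise extends beyond periodic inputs. Under Assumptions 1 and 2, the cubic recursion (2) gives the minimax error for each input up to constants, and (4) is necessary and sufficient for consistency. The lower bound also applies to every larger noise class, including that of [5].

The positive results require a bounded deterministic input, a bounded parameter and the linear crossing condition, which is stronger than the general separation condition of [5]. The lower bound uses time-varying noise distributions and makes no claim about i.i.d. noise. The constants in our proofs deteriorate at least exponentially with the order, and the tournament stores all observations and searches a grid. We do not know whether a recursion with fixed memory can attain (3), or what replaces (4) under feedback.
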